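# Rolling and Calendar Budgets in Restless Bandits: Tight Bounds on the Reserve Needed to Prevent Dropout

Claude

*Autonomous unpublished manuscript*

## Abstract

A restless multi-armed bandit with a flexible budget may spend $FB$ pulls in a window of $F$ rounds, instead of $B$ pulls in each round. The limit can apply to disjoint *calendar* windows or to every *rolling* window. We ask how much of such a budget must be held in reserve so that decaying arms never drop out, and we show that the two conventions give different answers. For fixed $B$, the worst-case reserve under rolling windows is $\Theta(F^{1/3})$ pulls per window. Under calendar windows it is $\Theta(1)$, uniformly in $F$, $B$ and the number of arms. The schedules come from discrepancy theory. The lower bound for rolling windows holds for all policies and uses the maximal large sieve.

## 1 Introduction

Restless multi-armed bandits (RMABs) model a planner who shares scarce interventions among evolving processes (Whittle 1988). In maintenance and health programs, neglect can be irreversible: a machine decays beyond repair, or a patient leaves for good. A basic question is then whether the budget suffices to retain every arm.

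Rodriguez-Diaz et al. (2023) introduced RMABs with flexible budgets (F-RMABs), which pool the budget over $F$ rounds. Their largest experimental gain occurs in an *immediate recovery* domain. There an arm decays toward an absorbing dropout state, and a pull restores it completely.

Suppose arm $i$ needs a pull at least every $a_i$ rounds. Retaining all arms takes at least $D=\sum_i 1/a_i$ pulls per round on average. A relaxation that constrains only expected spending regards $D\le B$ as sufficient, because periodic pulls with random phases spend exactly $D$ per round in expectation. A hard budget requires a reserve, because deadlines collide. We ask how fast flexibility removes the need for this reserve, and whether "$30B$ pulls in each month" differs from "$30B$ pulls in any 30 days."

Our contributions are: (i) a schedule for rolling windows with a reserve of $O((FB)^{1/3})$ pulls per window; (ii) instances on which every policy needs a reserve of $\Omega(F^{1/3})$; and (iii) a schedule for calendar windows with a reserve of at most 200 pulls per window, which is optimal up to the constant.

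## 2 Related Work

Rodriguez-Diaz et al. (2023) prove that pooling over the whole horizon strictly helps in a two-state example, and they compute policies from a Lagrangian relaxation. They do not give a rate in $F$. Hosseini, Abbasi-Yadkori, and Vakili (2026) study rolling constraints for linear bandits, whose arms have no state.

For $F=B=1$, our question is pinwheel scheduling (Holte et al. 1989). Kawamura (2024) proved that its density threshold is $5/6$. When all deadlines are at least $m$, density $1-O(m^{-1/2})$ suffices (Gąsieniec et al. 2024), and a recent preprint gives lower bounds from deadlines in a narrow range (arXiv:2612.50834). For $F=1$ and general $B$, the question is windows scheduling, where Bar-Noy and Ladner (2003) show that $D+O(\log D)$ pulls per round suffice. The case $F=1$ of our calendar bound replaces the logarithm by a constant. We know of no earlier study of either threshold for $F>1$.

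We borrow real-valued rates and the operations of raising, merging and folding them from Kawamura (2024) and Gąsieniec et al. (2024). Folding alone gives a reserve of $O(\sqrt{FB})$ under either convention. To improve on it we use Spencer's theorem (1985), the binary rounding of Lovász, Spencer, and Vesztergombi (1986), and partial coloring with chaining in the style of Matoušek (1995). Fourier lower bounds for discrepancy go back to Roth (1964). Ours must also handle a planner who keeps changing the phases.

## 3 Dropout Under Flexible Budgets

We describe the arms in §3.1, define the thresholds in §3.2, and state the results in §3.3. All implied constants are absolute. We write $\{x\}$ for the fractional part of $x$ and $e(x)=e^{2\pi\mathrm{i}x}$.

### 3.1 Background: Immediate Recovery Arms

Arm $i$ has states $0,1,\dots,a_i$ and starts in state $a_i\ge1$. State $0$ is absorbing and is called *dropout*. A pull costs one unit and moves any other state to $a_i$. Without a pull, state $s\ge1$ moves to $s-1$ with probability $p_{i,s}>0$ and otherwise stays put. Arms move independently.

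This is the immediate recovery domain, with the number of states allowed to vary between arms. We call $a_i$ the *deadline* of arm $i$ and $D=\sum_i1/a_i$ the *density*.

### 3.2 Definition

Fix positive integers $F$ and $B$. A *calendar budget* allows at most $FB$ pulls in each window $\{(j-1)F+1,\dots,jF\}$. This is the F-RMAB constraint repeated every $F$ rounds, as in the experiments of Rodriguez-Diaz et al. A *rolling budget* allows at most $FB$ pulls in every $F$ consecutive rounds.

A *timetable* fixes all pulls in advance. It is *safe* if, for every $i$, any $a_i$ consecutive rounds contain a pull of arm $i$. Observing the states does not help to avoid dropout forever.

**Proposition 1.** *Under either budget, a safe timetable never loses an arm. If no safe timetable respects the budget, then every policy that respects it loses an arm with probability one.*

The proof is in Appendix A.1. Let $D^{\mathrm{roll}}(F,B)$ be the supremum of all $d$ such that every instance of density at most $d$ has a safe timetable within the rolling budget. Define $D^{\mathrm{cal}}(F,B)$ likewise. The worst-case reserves per window are $F(B-D^{\mathrm{roll}})$ and $F(B-D^{\mathrm{cal}})$.

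### 3.3 Cost of Rolling Windows

**Theorem 1.** *There are constants $c,c'>0$ such that, for all $F$ and $B$,*
$$B-c'B^{1/3}F^{-2/3}\ \le\ D^{\mathrm{roll}}(F,B)\ \le\ B-cF^{-2/3}.$$

**Theorem 2.** *For all $F$ and $B$,*
$$B-\frac{200}{F}\ \le\ D^{\mathrm{cal}}(F,B)\ \le\ B-\frac1{6F}.$$

For fixed $B$, accommodating every instance of density $B-\varepsilon$ therefore takes calendar windows of length $\Theta(\varepsilon^{-1})$, but rolling windows of length $\Theta(\varepsilon^{-3/2})$. Section 4 proves the left inequalities and Section 5 proves the right ones.

## 4 Scheduling Under Flexible Budgets

### 4.1 Counters

A *counter* for a real rate $r\ge0$ is a function $C:\mathbb Z_{\ge0}\to\mathbb Z$ with
$$C(t+u)-C(t)\ge\lfloor ur\rfloor\qquad\text{for all }t\ge0,\ u\ge1.$$
For example, $\lfloor rt+\phi\rfloor$ is a counter for any phase $\phi$. We simplify a list of rates by two operations.

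* **Raise:** replace $r$ by $r'\ge r$, at *cost* $r'-r$.
* **Merge:** replace $r$ and $r+k$, where $k\in\mathbb Z$, by $2r+k$, at no cost.

Counters for the new list give counters for the old list with the same sum. For a raise this is immediate. For a merge, let $C$ be a counter for $2r+k$ and put $E(t)=C(t)-kt$. Then $\lfloor E(t)/2\rfloor$ and $\lceil E(t)/2\rceil+kt$ are counters for $r$ and $r+k$, because $\lfloor\lfloor2ur\rfloor/2\rfloor=\lfloor ur\rfloor$.

### 4.2 Rolling Windows

We merge until few rates remain, then choose phases so that their fluctuations cancel. We need the following lemma, proved in Appendix A.2.

**Lemma 1.** *Let $n\le m$ and $\Lambda\ge2$. Suppose the sequence $\sigma_0,\dots,\sigma_q\in\{\pm1\}^n$ has at most $\Lambda m^2$ coordinate changes in total. Then some $x\in\{\pm1\}^n$ satisfies $\max_t|\langle x,\sigma_t\rangle|=O(\sqrt{m\ln\Lambda})$.*

*Proof of the left inequality of Theorem 1.* Assume $D\le B$. Put $h=FB$ and $\theta=h^{1/3}/F$, and start with the rates $1/a_i$.

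**Folding.** Let a level $z$ rise continuously from $0$ to $\theta$. Raise any rate equal to $z$ along with it, and merge whenever two rates equal $z$. At most one rate moves at a time, so the cost is at most $\theta$. All remaining rates are at least $\theta$, so their number is at most $D/\theta+1\le m:=\lceil h^{2/3}\rceil+1$.

Let $q=\lceil m/\theta\rceil$ and round each rate up to a multiple $\rho_i$ of $1/q$. The total rate $\rho$ is at most $D+2\theta$, and $q\rho=O(m^2)$.

**Choosing phases.** Let $\operatorname{sq}(x)=1$ if $\{x\}\ge1/2$, and $\operatorname{sq}(x)=-1$ otherwise. Binary expansion gives
$$\{x\}-\tfrac12=\sum_{k\ge0}2^{-k-2}\operatorname{sq}(2^kx).\tag{1}$$
Start with all phases $\phi_i=0$. Process the levels $k=\lceil\log_2m\rceil,\dots,1,0$ in decreasing order. At level $k$, consider
$$\sigma_t=\big(\operatorname{sq}(2^k(\rho_it+\phi_i))\big)_i,\qquad 0\le t\le q.$$
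This sequence has at most $2^{k+1}q\rho=O(2^km^2)$ coordinate changes. Take $x$ from Lemma 1, and add $2^{-k-1}$ to $\phi_i$ whenever $x_i=-1$. This reverses the $i$th term at level $k$ and leaves all higher levels unchanged.

At the end, each processed level $k$ sums to $O(\sqrt{m(k+1)})$ in absolute value. The unprocessed levels contribute at most $1$ in total through (1). Hence
$$\Big|\sum_i\big(\{\rho_it+\phi_i\}-\tfrac12\big)\Big|=O(\sqrt m)$$
for $0\le t\le q$, and for all integers $t$ by periodicity.

**The timetable.** Over any $F$ rounds, the sum of the counters $\lfloor\rho_it+\phi_i\rfloor$ increases by at most
$$F\rho+O(\sqrt m)=FD+O(h^{1/3}).$$
Convert these to counters for the rates $1/a_i$, and pull an arm whenever its counter increases. The timetable is safe, and it respects the rolling budget if $D\le B-c'h^{1/3}/F$. □

### 4.3 Calendar Windows

Under a calendar budget, a pull just after a boundary can be moved just before it. We show that a constant reserve buys enough such moves to absorb all fluctuations. In this subsection one step of a counter represents a whole window.

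**Proposition 2.** *Every finite list of real rates $r_i\ge0$ has counters whose sum increases by at most $\sum_ir_i+200$ at each step.*

For an integer $T\ge1$, call $r$ *$T$-good* if $\{ur\}\ge1/(2T)$ for $u=1,\dots,T$, and *bad* otherwise. Give $r$ the weight $\omega_T(r)=2^{-j}$, where $j\ge0$ is least such that $2^jr$ is $T$-good. If there is no such $j$, the weight is $0$.

**Lemma 2.** *A list of total weight $W$ can be turned, at cost at most $1/2$, into a list of $T$-good rates whose length is between $W$ and $W+T^2$.*

*Proof.* Modulo 1, the bad rates form the arcs $[b/u,\ b/u+1/(2uT))$, where $b/u$ is reduced and $u\le T$. There are at most $T^2$ arcs. Any other such fraction is at distance at least $1/(uT)$ from $b/u$. The arcs therefore stay disjoint when extended rightward to twice their length. In particular, their total length is at most $1/2$ and their right endpoints are good.

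The *offset* of a bad rate is its distance from the left end of its arc. If $r$ has offset $z$ from $b/u$, then $2r$ lies in the extended arc of $2b/u$. So $2r$ is either good or has offset $2z$. It follows that $\omega_T$ is nondecreasing along each closed arc. Also, $\omega_T(2r)=2\omega_T(r)$ for bad $r$.

Let $z$ rise continuously from $0$, and raise all bad rates of offset $z$ along with it. Merge whenever two of them lie in the same arc, and leave good rates alone. There are finitely many merges, and between them at most one rate moves in each arc. Each arc is thus traversed at most once, so the cost is at most $1/2$.

Merges preserve the total weight. Raises increase it, by at most $1$ per arc in total. At the end every rate is good and has weight $1$. □

The next lemma is a form of Spencer's theorem, proved in Appendix A.3.

**Lemma 3.** *Given random vectors $X_1,\dots,X_n$ in $\{0,1\}^m$, there are values $x_i$ in their supports with $\|\sum_i(x_i-\mathbb EX_i)\|_\infty\le6\sqrt m$.*

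*Proof of Proposition 2.* Write $W_T=\sum_i\omega_T(r_i)$. If $W_1<192$, Lemma 2 leaves fewer than 193 rates, and the counters $\lfloor rt\rfloor$ suffice.

**Choosing a scale.** Otherwise let $T$ be largest with $W_T\ge48(T+1)^2$, and put $U=T+1\ge2$. Then $W_U<48(U+1)^2$. Switch the rates one at a time from weight $\omega_T$ to weight $\omega_U$. Each switch changes the total by at most $1$, so at some stage the total lies in $[48U^2,48(U+1)^2]$.

At that stage, apply Lemma 2 separately to the unswitched rates with parameter $T$ and to the switched rates with parameter $U$. At cost at most $1$ we obtain rates $r'_1,\dots,r'_n$ with
$$48U^2\le n\le48(U+1)^2+2U^2\le110U^2.$$
With $y=1/(2U)$, they satisfy $\{ur'_i\}\ge y$ for $1\le u<U$.

**Adjustable counters.** Put $q=2U^2$. Let $\rho_i$ be the least multiple of $1/q$ that is at least $r'_i+1/q$. Then
$$\rho:=\sum_i\rho_i\le\sum_ir_i+1+2n/q\le\sum_ir_i+111.$$
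For any phase $\phi_i$ and *any* choices $g_i(t)\in\{0,y\}$, the function
$$C_i(t)=\lfloor\rho_it+\phi_i+g_i(t)\rfloor$$
is a counter for $r'_i$. Indeed, it increases by at least $\lfloor u\rho_i-y\rfloor$ over $u$ steps. If $u<U$, then $u\rho_i-y\ge ur'_i-y\ge\lfloor ur'_i\rfloor$. If $u\ge U$, then $u\rho_i-y\ge ur'_i+U/q-y=ur'_i$.

**Absorbing the fluctuations.** Take $\phi_i$ uniform on $[0,1)$. Let $X_i$ have the $2q$ coordinates $\lfloor\{\rho_it\}+\phi_i\rfloor$ and $\lfloor\{\rho_it+y\}+\phi_i\rfloor$, for $0\le t<q$. We have $\mathbb E\lfloor x+\phi_i\rfloor=x$, $6\sqrt{2q}=12U$ and $ny\ge24U$. Lemma 3 therefore gives phases such that
$$\sum_i\lfloor\rho_it+\phi_i\rfloor\ \le\ \rho t+12U\ \le\ \sum_i\lfloor\rho_it+\phi_i+y\rfloor.$$
This holds for all $t$, since each $q\rho_i$ is an integer.

Changing one $g_i(t)$ from $0$ to $y$ raises $C_i(t)$ by $0$ or $1$. So for each $t$ we can arrange that $\sum_iC_i(t)=\lfloor\rho t\rfloor+12U$. This sum increases by less than $\rho+1$ at each step. □

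*Proof of the left inequality of Theorem 2.* Apply Proposition 2 to the rates $F/a_i$. It remains to turn a counter $C$ for $F/a$ into safe pulls, with at most $C(j)-C(j-1)$ of them in window $j$.

Normalize $C(0)=0$, and let $j_k$ be least with $C(j_k)\ge k$. Set $j_0=t_0=0$ and
$$t_k=\min(t_{k-1}+a,\ j_kF).$$
The $t_k$ are nondecreasing, with gaps at most $a$. We claim that $t_k$ lies in window $j_k$ for $k\ge1$.

Write $t_k=j_lF+(k-l)a$ for some $l\le k$. If $j_l=j_k$, then $t_k=j_kF$. Otherwise put $u=j_k-j_l-1$. Then
$$\lfloor uF/a\rfloor\le C(j_k-1)-C(j_l)\le k-l-1.$$
Hence $uF<(k-l)a$, which gives $t_k>(j_k-1)F$ and proves the claim.

Pulling at the rounds $t_k$ is safe. Over all arms it uses at most $FD+200$ pulls per window. □

## 5 Hard Instances

### 5.1 Calendar Windows

We rescale the classical pinwheel instance $(2,3,M)$. Take $FB-1$ arms with deadline $F$, and three arms with deadlines $2F$, $3F$ and $MF$. The last three share at most one pull per window.

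The arm with deadline $MF$ must take some window $j\ge2$. The arm with deadline $2F$ must then take windows $j-1$ and $j+1$, so the arm with deadline $3F$ misses its deadline. The density is $B-\frac1{6F}+\frac1{MF}$. Letting $M\to\infty$ completes the proof of Theorem 2. □

### 5.2 Rolling Windows

We use one arm for each deadline in $J=\{2n+1,\dots,3n\}$, with $n$ of order $F^{2/3}$. Periodic service makes the load fluctuate by order $\sqrt n$. Suppressing the fluctuation requires early pulls, which waste order $F/n$ pulls per window. Both quantities are of order $F^{1/3}$.

The next lemma, proved in Appendix A.4, shows that small changes of phase cannot suppress the fluctuation.

**Lemma 4.** *There is a constant $\delta>0$ with the following property. Let $n$ be a power of two and $L=324n^2$. Let $|w_j|\le1$ for $j\in J$, with $\sum_j|w_j|^2\ge n/9$. If the real functions $g_j$ are nondecreasing and $\sum_j(g_j(L-1)-g_j(0))\le\delta n$, then*
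$$\max_{t\in\{0,\dots,L-1\}}\Big|\sum_{j\in J}w_j\,e\big(t/j+g_j(t)\big)\Big|\ge\frac{\sqrt n}{20}.$$

*Proof of the right inequality of Theorem 1.* Since $D^{\mathrm{roll}}\le D^{\mathrm{cal}}$, Theorem 2 covers bounded $F$. Let $F$ be large, and let $n$ be the largest power of two with $n^{3/2}\le F/1000$. The deadlines $J$ have density $D<1/2$.

Suppose a safe timetable uses at most $FD+s$ pulls in every $F$ consecutive rounds, where $s\ge0$. We show that $s=\Omega(F^{1/3})$.

**Phases and waste.** For real $t\ge0$, let $C_j(t)$ count the pulls of arm $j$ up to time $t$. Let $\ell_j(t)$ be the time of the last of them, or $0$ if there is none. Define
$$\Phi_j(t)=C_j(t)+\frac{t-\ell_j(t)}j,\qquad g_j(t)=\Phi_j(t)-\frac tj.$$
Gaps between pulls are at most $j$. Hence $C_j=\lfloor\Phi_j\rfloor$ and $g_j$ is nondecreasing. The budget gives
$$\limsup_{t\to\infty}\frac1t\sum_jg_j(t)\le\frac sF.\tag{2}$$

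**Freezing the phases.** Fix $t\ge F$, and for real $x$ define
$$Y(x)=\sum_j\left(\Big\lfloor\Phi_j(t)+\frac{x+F/2}j\Big\rfloor-\Big\lfloor\Phi_j(t)+\frac{x-F/2}j\Big\rfloor-\frac Fj\right).$$
Always $|Y(x)|\le n$. If $|x|\le F/2$, then $t$ lies between the endpoints of the interval $(t+x-F/2,\ t+x+F/2]$, which contains $F$ rounds. Since each $g_j$ is nondecreasing, this interval holds at least $Y(x)+FD$ pulls. Thus
$$Y(x)\le s\qquad\text{for }|x|\le F/2.\tag{3}$$

**Extracting the first harmonic.** The Fourier series of the fractional part converges boundedly. It gives, almost everywhere,
$$Y(x)=\sum_j\sum_{k\ge1}\frac{2\sin(\pi kF/j)}{\pi k}\cos\big(2\pi k(\Phi_j(t)+x/j)\big).$$
Let $f=1/(3n)$. The Fejér kernel $K(x)=\sin^2(\pi fx)/(\pi^2fx^2)$ has Fourier transform $\max(0,1-|\xi|/f)$. For real $\beta$, put
$$K_\beta(x)=K(x)\big(1+\cos2\pi(fx+\beta)\big).$$
This kernel is nonnegative and has integral $1$. Its mass outside $[-F/2,F/2]$ is at most $8/(\pi^2fF)\le3n/F$.

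Since $f\le1/j\le3f/2$, integration against $K_\beta$ removes every harmonic $k\ge2$. What remains is
$$\int K_\beta Y=\frac1\pi\operatorname{Re}\big(e(-\beta)Z(t)\big),$$
where
$$Z(t)=\sum_jw_j\,e(\Phi_j(t)),\qquad w_j=\Big(2-\frac{3n}j\Big)\sin\frac{\pi F}j.$$
Using (3) and maximizing over $\beta$, we obtain
$$|Z(t)|\le\pi\,(s+3n^2/F)\qquad\text{for all }t\ge F.\tag{4}$$

**The weights are large.** The Kusmin–Landau inequality states that $\sum e(\varphi(j))=O(1/\lambda)$ over any interval on which $\varphi'$ is monotone and stays at distance at least $\lambda$ from the integers (Graham and Kolesnik 1991, Theorem 2.1). On $[2n,3n]$, the function $\varphi(x)=F/x$ satisfies $F/(9n^2)\le|\varphi'|\le1/2$ for large $F$. Hence
$$\sum_j\sin^2(\pi F/j)=n/2+O(n^2/F)=n/2+o(n).$$
Since $1/2\le2-3n/j\le1$, we get $|w_j|\le1$ and $\sum_jw_j^2\ge n/9$ for large $F$.

**Bounding the reserve.** Suppose $s\le\sqrt n/100$. Then (4) gives $|Z(t)|\le0.013\pi\sqrt n<\sqrt n/20$. By Lemma 4, $\sum_jg_j$ increases by more than $\delta n$ in every block of $L$ rounds after round $F$. Now (2) yields $s\ge\delta F/(324n)$. In all cases,
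$$s\ge\min\Big(\frac{\sqrt n}{100},\frac{\delta F}{324n}\Big)=\Omega(F^{1/3}).$$

Let $s_0$ be half of this minimum. Add $FB-\lfloor FD+s_0\rfloor\ge0$ arms with deadline $F$. Each needs a pull in every rolling window, which leaves at most $FD+s_0$ pulls for the arms in $J$. The enlarged instance thus has no safe timetable within the budget, and its density is at most $B-(s_0-1)/F$. □

## 6 Conclusion

The value of budget flexibility depends on where the limit is enforced. Calendar windows need only a constant reserve to prevent dropout. Rolling windows need a reserve of order $F^{1/3}$, and deadlines of order $F^{2/3}$ force it.

Our bounds match in $F$. For rolling windows they leave a factor of $B^{1/3}$ open as $B$ grows. The constants are not optimized, and they are too large to guide the choice of short windows.

## Ethical Statement

Our guarantees assume known deadlines and interventions that always succeed. They should not be read as a promise of retention in programs where either assumption fails. A window budget also permits uneven daily workloads, which may burden staff.

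## A Theory

### A.1 Proof of Proposition 1

An arm that starts from state $a_i$ needs at least $a_i$ consecutive passive rounds to drop out. This proves the first claim.

Suppose no safe timetable respects the budget. By König's lemma there is a multiple $H$ of $F$ such that every budget-respecting sequence of $H$ rounds leaves some arm $i$ passive for $a_i$ consecutive rounds.

Let $N$ be the number of arms and $p=\min p_{i,s}$. Generate the transitions from independent uniform variables, one per arm and round, with decay when the variable is at most $p_{i,s}$. In each successive block of $H$ rounds, all variables are at most $p$ with probability $p^{NH}$. Almost surely this happens in some block. By the end of that block an arm has dropped out, whatever the policy does. □

### A.2 Proof of Lemma 1

We use the partial coloring theorem of Lovett and Meka (2015), with its accuracy parameter sent to zero:

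> Let $x\in[-1,1]^d$, $v_k\in\mathbb R^d$ and $\lambda_k\ge0$, with $\sum_k\exp(-\lambda_k^2/16)\le d/16$. Then some $x'\in[-1,1]^d$ has at least $d/2$ coordinates in $\{\pm1\}$ and satisfies $|\langle x'-x,v_k\rangle|\le\lambda_k\|v_k\|_2$ for all $k$.

Insert intermediate vectors and delete consecutive repetitions, so that each step changes exactly one coordinate. Then $q\le\Lambda m^2$. Start from $x=0$.

Suppose $d\ge1$ coordinates of $x$ are not yet $\pm1$. Restrict all vectors to those coordinates, and let $2^b\le d<2^{b+1}$. Form the following test vectors.

* Level $0$ consists of the $\sigma_t$ with $2^b\mid t$.
* Level $l$, for $1\le l\le b$, consists of the differences $\sigma_{t+2^{b-l}}-\sigma_t$ with $2^{b-l}\mid t$.

Level $l\ge0$ has at most $3\cdot2^l\Lambda m^2/d$ vectors, each of norm at most $2\sqrt{d\,2^{-l}}$. By binary expansion of $t$, every $\sigma_t$ is a sum of at most one vector from each level.

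Give level $l$ the threshold $\lambda_l=4\sqrt{\ln(96\cdot4^l\Lambda m^2/d^2)}$. The sum in the hypothesis is then at most $(d/32)\sum_l2^{-l}\le d/16$. So we can at least halve $d$ while changing every $\langle x,\sigma_t\rangle$ by at most
$$\sum_l2\lambda_l\sqrt{d\,2^{-l}}=O\Big(\sqrt{d\ln(\Lambda m^2/d^2)}\Big).$$
Repeat until $d=0$. Each range $(m2^{-j-1},m2^{-j}]$ contains at most one of the successive values of $d$. The changes therefore sum to $O(\sqrt{m\ln\Lambda})$. □

### A.3 Proof of Lemma 3

Spencer (1985) shows that any $m$ or fewer vectors in $[-1,1]^m$ have a signed sum of $\ell_\infty$ norm at most $6\sqrt m$.

Consider all tuples of distributions on the given supports whose means sum to $\sum_i\mathbb EX_i$. They form a polytope defined by nonnegativity and $n+m$ equations. At a vertex, the support sizes $s_i$ satisfy $\sum_i(s_i-1)\le m$. Approximate such a vertex by distributions whose probabilities are multiples of $2^{-l_0}$, without enlarging the supports.

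For $l=l_0,\dots,1$, each distribution has an even number of probabilities that are odd multiples of $2^{-l}$. Pair these within each distribution. There are at most $m$ pairs in total. Move mass $2^{-l}$ within each pair, in the direction given by Spencer's theorem applied to the differences of the paired vectors. All probabilities become multiples of $2^{-(l-1)}$, no support grows, and the total mean changes by at most $6\sqrt m\,2^{-l}$.

We end with point masses whose error is at most $6\sqrt m+o(1)$ as $l_0\to\infty$. There are finitely many possible outcomes, so one of them has error at most $6\sqrt m$. □

### A.4 Proof of Lemma 4

Let $f_j$ be frequencies at mutual distance at least $\Delta$ modulo 1. We use two published inequalities.

**Hilbert's inequality** (Montgomery and Vaughan 1974). The matrix with zero diagonal and entries $\csc\pi(f_j-f_i)$ has operator norm at most $1/\Delta$. Equivalently, the matrix with zero diagonal and entries $1/(e(f_j-f_i)-1)$ has norm at most $1/(2\Delta)$.

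**Maximal large sieve** (Montgomery 1982, from the Carleson–Hunt theorem). For complex numbers $z_0,\dots,z_{L-1}$,
$$\sum_j\max_{\tau\le L}\Big|\sum_{t<\tau}z_te(f_jt)\Big|^2=O\Big((L+\Delta^{-1})\sum_t|z_t|^2\Big).$$

Take $f_j=1/j$ and $\Delta^{-1}=9n^2=L/36$. Put $\eta_j=g_j(L-1)-g_j(0)$ and $\gamma_j=w_je(g_j(0))$. Let $Z(t)$ be the sum in the lemma, and assume $\delta<1$.

**A test function.** We use a Calderón–Zygmund decomposition to avoid the frequencies whose phases move a lot. Let $\mathcal Q$ be the family of maximal dyadic subintervals $Q$ of $J$ with $\sum_{j\in Q}\eta_j>|Q|$. These intervals are disjoint, and their total size is at most $\delta n$. By maximality, $\sum_{j\in Q}\eta_j\le2|Q|$ for each of them. Outside their union, $\eta_j\le1$.

Let $G$ consist of the indices at distance more than $|Q|$ from every $Q\in\mathcal Q$. It omits at most $3\delta n$ indices. For $j\in J$ and $0\le\tau\le L$, define
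$$v(t)=\sum_{i\in G}\gamma_ie(f_it),\qquad P_j(\tau)=\sum_{t=\tau}^{L-1}e(f_jt)\overline{v(t)},$$
$$H_j(\tau)=\sum_{i\in G\setminus\{j\}}\frac{\overline{\gamma_i}\,e(-f_i\tau)}{e(f_j-f_i)-1}.$$
Summing geometric series gives
$$P_j(\tau)=\mathbf 1_{j\in G}\,\overline{\gamma_j}\,(L-\tau)+e(f_jL)H_j(L)-e(f_j\tau)H_j(\tau).\tag{5}$$
Hilbert's inequality gives $\big(\sum_j|H_j(\tau)|^2\big)^{1/2}\le L\sqrt n/72$ for each $\tau$. By (5) and Cauchy–Schwarz,
$$\Big|\sum_{j\in J}\gamma_jP_j(0)\Big|\ge L\sum_{j\in G}|\gamma_j|^2-\frac{Ln}{36}\ge\Big(\frac1{12}-3\delta\Big)Ln.\tag{6}$$
In the same way,
$$\sum_{t<L}|v(t)|^2=\sum_{j\in G}\gamma_jP_j(0)\le2Ln.\tag{7}$$

**Maximal sums.** Let $P_j^*=\max_\tau|P_j(\tau)|$ and $H_j^*=\max_\tau|H_j(\tau)|$. A tail sum is a difference of two initial sums, so the maximal large sieve and (7) give $\sum_j(P_j^*)^2=O(L^2n)$. By (5), $H_j^*\le P_j^*+L+|H_j(L)|$. Hence
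$$\sum_j(H_j^*)^2=O(L^2n).\tag{8}$$

Next, $H^*$ is nearly constant on each $Q\in\mathcal Q$. The derivative of $1/(e(x)-1)$ is $O(x^{-2})$ for $0<|x|\le1/2$. Also $|f_i-f_j|$ lies between $|i-j|/(9n^2)$ and $|i-j|/(4n^2)$. So for $j,j'\in Q$ and every $\tau$,
$$|H_j(\tau)-H_{j'}(\tau)|=O\Big(n^2\sum_{i\in G}\frac{|Q|}{\operatorname{dist}(i,Q)^2}\Big)=O(L).\tag{9}$$

Let $\eta'$ be obtained from $\eta$ by averaging over each $Q\in\mathcal Q$. Then $0\le\eta'_j\le2$ and $\sum_j\eta'_j\le\delta n$, so $\sum_j(\eta'_j)^2\le2\delta n$. Equation (5) gives $P_j^*\le L+2H_j^*$. Using (9), and then Cauchy–Schwarz with (8),
$$\sum_j\eta_jP_j^*\le2\sum_j\eta'_jH_j^*+O(\delta Ln)=O(\sqrt\delta\,Ln).\tag{10}$$

**The correlation.** The sequence $e(g_j(t)-g_j(0))$ starts at $1$ and has total variation at most $2\pi\eta_j$ on $\{0,\dots,L-1\}$. Summation by parts gives
$$\Big|\sum_{t<L}Z(t)\overline{v(t)}-\sum_j\gamma_jP_j(0)\Big|\le2\pi\sum_j\eta_jP_j^*.$$
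By (6) and (10), a small enough absolute constant $\delta$ ensures that $\big|\sum_{t<L}Z(t)\overline{v(t)}\big|\ge Ln/14$. By (7), $\sum_{t<L}|v(t)|\le L\sqrt{2n}$. Therefore
$$\max_{t<L}|Z(t)|\ge\frac{\sqrt n}{14\sqrt2}\ge\frac{\sqrt n}{20}.\qquad\square$$
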